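\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tK}{\tau_{\mathrm{Kal}}}

\begin{document}
\title{Log-concave filters forget as fast as the Kalman filter,\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
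For linear state-space models with log-concave noise, the time which the optimal nonlinear filter takes to forget its initial condition is shown to agree with that of the Kalman filter, up to a factor depending only on the standardized Fisher information of the noise. The factor does not involve the dimension. The signal may be unstable and partially observed, and no strong log-concavity is assumed. A relative entropy bound is obtained which is uniform over all initial laws, and which shows that the filter in dimension $p$ is essentially a function of its last $O(\log p)$ observations. For Gaussian signals an explicit rate is given in which the spectral gap of the observation noise replaces the curvature of the likelihood. Examples include Laplace and bounded noise, nonstationary stochastic volatility, and massless random fields observed in noise.
\end{abstract}

\section{Introduction}

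\subsection{Setting}

Consider a \emph{signal} $(X_k)_{k\geq0}$ in $\R^p$ and \emph{observations} $(Y_k)_{k\geq1}$ given by
\begin{equation}
X_k=AX_{k-1}+BU_k,\qquad Y_k=CX_k+V_k.\label{eq:model}
\end{equation}
Here $A,B,C$ are real matrices, and $(U_k)$, $(V_k)$ are i.i.d.\ sequences of random vectors, independent of each other and of $X_0$. We write $\E^\mu$ for expectation when $X_0\sim\mu$. The \emph{filtering distribution} $\pi_k^\mu$ is then the conditional law of $X_k$ given $Y_{1:k}=(Y_1,\ldots,Y_k)$, and $\pi_k^x$ stands for $\pi_k^{\delta_x}$.

In the Gaussian case $\pi_k^\mu$ is the Kalman filter. It forgets $\mu$ exponentially fast under controllability and observability, at a rate determined by a Riccati equation \cite{KB}. Neither instability of $A$ nor a large value of $p$ is an obstacle. For other noise distributions the filter is nonlinear and infinite-dimensional, and the question addressed here is how much of this picture survives.

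For nonergodic signals, observability yields stability without a rate \cite{vH}. Exponential rates are known when the observations locate the whole state \cite{BO,DGLM}, but they come from projective-metric or minorization arguments, whose constants deteriorate with $p$. Under Kalman's own conditions, non-Gaussian initial laws have been treated when the noise remains Gaussian \cite{OP}, recently with exponential rates in strong distances \cite{NP}. Dimension is a real difficulty: in infinite-dimensional models, conditioning can create a phase transition which destroys filter stability \cite{RvH}.

The closest work, and our starting point, is that of Whiteley \cite{W}. For a linear-Gaussian signal and log-concave likelihoods he proves a dimension-free Wasserstein bound valid for every observation sequence. The contraction comes from a dissipative drift or from strong log-concavity of the likelihoods; strong convexity also drives the continuous-time results of \cite{St}. For a random walk observed in Laplace, logistic or uniform noise, or through a stochastic volatility model, neither is present and the bound gives no contraction. We know of no earlier dimension-free rate for such models beyond product cases.

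We show that curvature is unnecessary when the observations come from the model. Theorem \ref{thm:main} states that for log-concave noise the memory $\tau$ of the nonlinear filter and the memory $\tK$ of the Kalman filter satisfy
\[
\tK/(4\kappa)\leq\tau\leq4\kappa\,\tK,
\]
where $\kappa$ is a standardized Fisher information of the noise. For example $\kappa=4$ for independent Laplace coordinates, whatever $p$, $A$, $B$ and $C$ may be. Theorem \ref{thm:uniform} turns this into a relative entropy bound which is uniform over \emph{all} initial laws. Theorem \ref{thm:gauss} returns to the Gaussian signals and general log-concave likelihoods of \cite{W}, and needs no condition on Fisher information.

\subsection{Outline of the approach}

We follow the conditional variance of a function $f(X_0)$ as it is propagated by the filter, a viewpoint developed by Kim, Mehta and Meyn \cite{KMM,KM}. The proof rests on a dichotomy. The rough part of $f$ is erased by the signal noise, and Fisher information quantifies this. The smooth part of $f$ is revealed by the subsequent observations, after which it no longer contributes to the conditional variance.

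The second half is the delicate one. It would follow from a Poincar\'e inequality for the posterior. But the Poincar\'e constant is at least the norm of the random posterior covariance, whereas linear estimation controls only the mean of that matrix, and passing through the trace costs a factor $p$. We use instead that $f$ is fixed \emph{before} the observations which reveal it are made. It is therefore enough to have a Poincar\'e inequality on average over those observations, and this holds with the constant of the noise.

To prove the averaged inequality we apply H\"ormander's $L^2$ method \cite{Ho} to Hilbert-space-valued functions, in the manner of the matrix-valued Pr\'ekopa and Brascamp--Lieb inequalities of \cite{Ra,CE}. The Hilbert space is the Drury--Arveson space \cite{Ar}, in coordinates given by the Appell polynomials of the noise. Appell polynomials and curvature estimates for symmetric tensor fields of all orders are central to the proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture in \cite{BK}, and our argument is indebted to those ideas. The KLS theorem itself is used only to interpret the constants.

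\subsection{Notation and conventions}

Euclidean and Hilbert--Schmidt norms are written $\|\cdot\|$, and $\preceq$ is the order of symmetric matrices. Log-concave functions may vanish. For $\Omega\succeq0$, $\PP_\Omega$ is the set of probability measures which have, on some affine subspace, a density of the form $e^{-x^\top\Omega x/2}\varphi(x)$ with $\varphi$ log-concave. Thus $\PP_0$ is the set of log-concave laws, point masses included.

A positive definite matrix $\Gamma$ is a \emph{Poincar\'e matrix} for a random vector $\xi$ if
\[
\Var\varphi(\xi)\leq\E[\nabla\varphi(\xi)^\top\Gamma\nabla\varphi(\xi)]
\]
for all smooth $\varphi$ with $\varphi(\xi)\in L^2$. Then $\Cov\xi\preceq\Gamma$. Every log-concave density has such a matrix \cite{Bo}. A density $q$ with $\sqrt q\in W^{1,2}$ has \emph{Fisher information matrix} $4\int\nabla\sqrt q\,(\nabla\sqrt q)^\top$.

Relative entropy is $\KL(\cdot|\cdot)$, conditional mutual information is $I(\cdot\,;\cdot|\cdot)$, $\|\cdot\|_\TV$ is the total variation norm and $W_1$ is the Wasserstein distance. The Hellinger distance is defined by $d_H(\mu,\mu')^2=\int(\sqrt{\dd\mu}-\sqrt{\dd\mu'})^2$. It satisfies $d_H^2\leq\KL$ and, by Cauchy--Schwarz,
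\begin{equation}
\int|\varphi|\,\dd|\mu-\mu'|\leq d_H(\mu,\mu')\left[\mu(\varphi^2)^{1/2}+\mu'(\varphi^2)^{1/2}\right].\label{eq:hell}
\end{equation}

\section{Comparison with the Kalman filter}

\subsection{Main result}

\begin{assumption}\label{a:lc}
$U_1$ and $V_1$ have log-concave densities, with Poincar\'e matrices $Q$ and $R$.
\end{assumption}

\begin{assumption}\label{a:fisher}
The Fisher information matrices of $U_1$ and $V_1$ exist and are bounded above by $\kappa Q^{-1}$ and $\kappa R^{-1}$ respectively, where $\kappa\geq1$.
\end{assumption}

Let $\eta_k\in[0,1]$ be the least constant such that, for all $\nu\in\PP_0$ and $f\in L^2(\nu)$,
\begin{equation}
\E^\nu\Var\big(\E^\nu[f(X_0)|X_k,Y_{1:k}]\,\big|\,Y_{1:k}\big)\leq\eta_k\,\E^\nu\Var\big(f(X_0)\,\big|\,Y_{1:k}\big).\label{eq:eta}
\end{equation}
This coefficient controls filter stability. Indeed, if $f=\dd\mu/\dd\nu$ then Bayes' formula gives
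\begin{equation}
\E^\mu\|\pi_k^\mu-\pi_k^\nu\|_\TV=\E^\nu\big|\E^\nu[f(X_0)|X_k,Y_{1:k}]-\E^\nu[f(X_0)|Y_{1:k}]\big|\leq(\eta_k\Var_\nu f)^{1/2}.\label{eq:tv}
\end{equation}

Its Gaussian counterpart is defined by two control problems. Given $v\in\R^p$ and $u=(u_1,\ldots,u_k)$, put $x_0=v$, $x_j=Ax_{j-1}+Bu_j$ and
\begin{gather*}
c_k(v,u)\coloneqq\sum_{j=1}^k\left(u_j^\top Q^{-1}u_j+x_j^\top C^\top R^{-1}Cx_j\right),\\
O_k(v)\coloneqq\min_uc_k(v,u),\qquad J_k(v)\coloneqq\min_{u:\,x_k=0}c_k(v,u),
\end{gather*}
with $\min\emptyset=\infty$. Let $r_k\coloneqq\min\{r\geq1:J_k\leq rO_k\}$. By the \emph{Gaussian model} we mean (\ref{eq:model}) with $U_1\sim\mathcal N(0,Q)$ and $V_1\sim\mathcal N(0,R)$. In that model $O_k$ and $J_k$ are the information about $X_0$ in $Y_{1:k}$ and in $(Y_{1:k},X_k)$. So $1-1/r_k$ is the largest squared canonical correlation of $X_0$ and $X_k$ given $Y_{1:k}$, under a flat prior. Define the two memories
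\[
\tau\coloneqq\min\{k\geq1:\eta_k\leq1/2\},\qquad\tK\coloneqq\min\{k\geq1:1-1/r_k\leq1/2\}.
\]

\begin{thm}\label{thm:main}
If assumptions \ref{a:lc} and \ref{a:fisher} hold, then for all $k,\ell\geq1$ we have $\eta_{k+\ell}\leq\eta_k\eta_\ell$ and
\begin{equation}
\frac{r_k}{\kappa}\leq\frac1{1-\eta_k}\leq1+\kappa r_k.\label{eq:main}
\end{equation}
Consequently
\begin{equation}
\frac{\tK}{4\kappa}\leq\tau\leq4\kappa\,\tK,\qquad\eta_k\leq\exp\left[-\frac{\lfloor k/\tK\rfloor}{3\kappa}\right].\label{eq:main2}
\end{equation}
\end{thm}

\subsection{Proof of theorem \ref{thm:main}}

We begin with two preliminary results.

\begin{lem}\label{lem:lc}
1) Under assumption \ref{a:lc}, if $\nu\in\PP_0$ then $\pi_k^\nu\in\PP_0$ almost surely.

2) Let $X$ have law in $\PP_\Omega$ and let $G$ be an independent Gaussian vector with invertible covariance $\Sigma$. Suppose $\Omega'\succeq0$ satisfies
\[
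z^\top\Omega'z\leq x^\top\Omega x+(z-Ax)^\top\Sigma^{-1}(z-Ax),\qquad\forall x,z.
\]
Then $AX+G$ has a smooth positive density, and its law is in $\PP_{\Omega'}$.
\end{lem}
\begin{proof}
By Pr\'ekopa's theorem \cite{Pr}, marginals of log-concave functions are log-concave. For 1), the conditional law of $(X_0,U_{1:k})$ is a log-concave law reweighted by a log-concave likelihood, and $X_k$ is a linear function of this vector. For 2), as in \cite[Prop.~2]{W}, the joint density of $(X,AX+G)$ multiplied by $e^{z^\top\Omega'z/2}$ is log-concave in $(x,z)$, and we integrate over $x$.
\end{proof}

Fix $\nu\in\PP_0$ and $f\in L^2(\nu)$, and drop $\nu$ from the notation. For $0\leq j\leq k$ define
\[
F_j\coloneqq\E[f(X_0)|X_j,Y_{1:j}],\qquad D_{j,k}\coloneqq\E\Var(F_j|Y_{1:k}),\qquad L_j\coloneqq\E[(f(X_0)-F_j)^2].
\]
Then (\ref{eq:eta}) reads $D_{k,k}\leq\eta_kD_{0,k}$.

\begin{lem}\label{lem:decomp}
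Under assumption \ref{a:lc}, for $0\leq j\leq k$,
\[
D_{0,k}=D_{j,k}+L_j,\qquad D_{k,k}\leq\eta_{k-j}D_{j,k},\qquad\eta_k\leq\eta_j\eta_{k-j}.
\]
\end{lem}
\begin{proof}
The noise after time $j$ is independent of $(X_0,X_j,Y_{1:j})$, so $F_j=\E[f(X_0)|X_j,X_k,Y_{1:k}]$. The first claim follows by orthogonality, and also $F_k=\E[F_j|X_k,Y_{1:k}]$. Conditionally on $Y_{1:j}$, the process from time $j$ onwards is (\ref{eq:model}) with initial law $\pi_j^\nu\in\PP_0$, and $F_j$ is a function of its initial state. Applying (\ref{eq:eta}) conditionally gives the second claim. Finally $L_j\geq(1-\eta_j)D_{0,j}\geq(1-\eta_j)D_{0,k}$, so $D_{j,k}\leq\eta_jD_{0,k}$, which gives the third.
\end{proof}

The rest of the proof has four steps.
\begin{enumerate}
\item Proposition \ref{prop:BL} in section \ref{sec:BL} shows that a smooth function of $X_0$ has small expected variance given the observations.
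\item Proposition \ref{prop:loss} in section \ref{sec:fisher} splits an arbitrary $f$ into a smooth and a rough part, and deduces $D_{0,k}\leq(1+\kappa r_k)L_k$. Since $D_{k,k}=D_{0,k}-L_k$, this is the upper bound in (\ref{eq:main}).
\item Proposition \ref{prop:lower} in section \ref{sec:fisher} proves the lower bound in (\ref{eq:main}) by testing with linear functions.
\item Put $\theta=1-1/(1+2\kappa)\leq e^{-1/(3\kappa)}$ and $m=\lceil(1+2\kappa)\log2\rceil\leq4\kappa$, so that $\theta^m\leq1/2$. If $\tK<\infty$ then $\eta_{\tK}\leq\theta$ by (\ref{eq:main}). Submultiplicativity gives the bound on $\eta_k$ in (\ref{eq:main2}), and $\tau\leq m\tK$. If $\tau<\infty$ then $r_\tau\leq2\kappa$. Now apply (\ref{eq:main}) to the Gaussian model, whose Fisher constant is $1$. Its coefficients $\eta'_k$ satisfy $\eta'_\tau\leq\theta$, hence $\eta'_{m\tau}\leq1/2$, hence $r_{m\tau}\leq2$. So $\tK\leq m\tau$.
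\end{enumerate}

\subsection{An averaged Brascamp--Lieb inequality}\label{sec:BL}

If $\xi$ below were Gaussian with covariance $\Gamma$, the result would follow from the Brascamp--Lieb inequality \cite{BL} for each posterior. In general the posteriors have no such curvature.

\begin{prop}\label{prop:BL}
Let $X\in\R^p$ have law in $\PP_\Omega$. Let $\xi\in\R^n$ be independent of $X$, with finite moments of all orders and Poincar\'e matrix $\Gamma$. Let $H$ be an $n\times p$ matrix and put $M\coloneqq\Omega+H^\top\Gamma^{-1}H$. Suppose $h$ is bounded and Lipschitz, $b\geq0$ is bounded and continuous, and for Lebesgue-a.e.\ $x$,
\begin{equation}
\langle\nabla h(x),v\rangle\leq b(x)\,(v^\top Mv)^{1/2},\qquad\forall v\in\R^p.\label{eq:grad}
\end{equation}
Then $\E\Var(h(X)|HX+\xi)\leq\E[b(X)^2]$.
\end{prop}

Multiplying the observation by $\Gamma^{-1/2}$, we may take $\Gamma=I$. For a polynomial $g$ on $\R^n$ let $\nabla^jg$ be its tensor of $j$th derivatives, and set
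\[
\|g\|_\HH^2\coloneqq\sum_{j\geq0}\|\E\nabla^jg(\xi)\|^2.
\]
The Poincar\'e inequality, applied entrywise, gives $\E\|\nabla^jg(\xi)\|^2\leq\|\E\nabla^jg(\xi)\|^2+\E\|\nabla^{j+1}g(\xi)\|^2$. Hence
\begin{equation}
\E[g(\xi)^2]\leq\|g\|_\HH^2.\label{eq:iota}
\end{equation}
By induction on the degree, $g\mapsto(\E\nabla^jg(\xi))_{j\geq0}$ is a bijection from polynomials to finitely supported sequences of symmetric tensors. So the completion of the polynomials is $\HH=\bigoplus_{j\geq0}\Sym^j(\R^n)$, and by (\ref{eq:iota}) the map $g\mapsto g(\xi)$ extends to a contraction $\iota:\HH\to L^2(\mathrm{Law}(\xi))$. We write $\psi^{(j)}$ for the $j$th component of $\psi\in\HH$, and $\mathbf1=(1,0,0,\ldots)$ for the constant polynomial.

Differentiation of polynomials in the direction $w\in\R^n$ extends to a bounded operator $S_w$ on $\HH$:
\[
(S_w\psi)^{(j)}=\psi^{(j+1)}(w,\cdot),\qquad(S_w^*\psi)^{(j+1)}=\Sym(w\otimes\psi^{(j)}),\qquad(S_w^*\psi)^{(0)}=0,
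\]
where $\Sym$ is symmetrization. The operators $S_w$ commute, $S_w\mathbf1=0$, and $e^{S_w}g=g(w+\cdot)$ for polynomials by Taylor's formula. Let $w_1,\ldots,w_p$ be the columns of $H$ and abbreviate $S_\alpha=S_{w_\alpha}$. For $\omega=(\omega_1,\ldots,\omega_p)\in\HH^p$ write $\omega^{(0)}=(\omega_\alpha^{(0)})_\alpha\in\R^p$.

\begin{lem}\label{lem:shift}
For every $\omega\in\HH^p$,
\[
\sum_{\alpha,\beta}\big\langle(S_\beta S_\alpha^*-S_\alpha^*S_\beta)\omega_\alpha,\omega_\beta\big\rangle_\HH\geq\|H\omega^{(0)}\|^2.
\]
\end{lem}
\begin{proof}
Let $t_j=\sum_\alpha w_\alpha\otimes\omega_\alpha^{(j)}$, a tensor of order $j+1$ which is symmetric in its last $j$ indices. Let $\sigma$ exchange the first two indices. The left hand side equals
\[
\Big\|\sum_\alpha S_\alpha^*\omega_\alpha\Big\|_\HH^2-\sum_{\alpha,\beta}\langle S_\beta\omega_\alpha,S_\alpha\omega_\beta\rangle_\HH=\sum_{j\geq0}\|\Sym t_j\|^2-\sum_{j\geq1}\langle t_j,\sigma t_j\rangle.
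\]
For $j\geq1$, $\Sym t_j$ is the average of $t_j$ and its $j$ images under transpositions involving the first index. Thus $\|\Sym t_j\|^2=\langle t_j,\Sym t_j\rangle=(\|t_j\|^2+j\langle t_j,\sigma t_j\rangle)/(j+1)$. The terms of index $j$ therefore contribute $(\|t_j\|^2-\langle t_j,\sigma t_j\rangle)/(j+1)\geq0$. The term $j=0$ is $\|t_0\|^2=\|H\omega^{(0)}\|^2$.
\end{proof}

Suppose for the moment that $X$ has law $\nu(\dd x)=e^{-\Phi(x)}\dd x$, with $\Phi$ smooth and $\nabla^2\Phi\succeq\Omega$. Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu;\HH)$. On $\HH$-valued functions of $x$ consider the commuting operators and their formal adjoints
\[
T_\alpha\coloneqq\partial_\alpha-S_\alpha,\qquad T_\alpha^*=-\partial_\alpha+\partial_\alpha\Phi-S_\alpha^*,
\]
and put $T^*\omega\coloneqq\sum_\alpha T_\alpha^*\omega_\alpha$. Let $\mathcal Z$ be the closed subspace of those $\omega\in L^2(\nu;\HH)^p$ which satisfy $T_\alpha\omega_\beta=T_\beta\omega_\alpha$ for all $\alpha,\beta$. Derivatives are taken in the sense of distributions.

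\begin{lem}\label{lem:bochner}
If $\omega\in\mathcal Z$ and $T^*\omega\in L^2(\nu;\HH)$, then $\int(\omega^{(0)})^\top M\omega^{(0)}\dd\nu\leq\|T^*\omega\|_\nu^2$.
\end{lem}
\begin{proof}
We have $[T_\beta,T_\alpha^*]=\partial_\alpha\partial_\beta\Phi+[S_\beta,S_\alpha^*]$. For any smooth compactly supported $\omega$, integration by parts gives
\[
\|T^*\omega\|_\nu^2+\frac12\sum_{\alpha,\beta}\|T_\alpha\omega_\beta-T_\beta\omega_\alpha\|_\nu^2=\sum_{\alpha,\beta}\|T_\alpha\omega_\beta\|_\nu^2+\sum_{\alpha,\beta}\big\langle[T_\beta,T_\alpha^*]\omega_\alpha,\omega_\beta\big\rangle_\nu.
\]
Since $\nabla^2\Phi\succeq\Omega\succeq0$, lemma \ref{lem:shift} shows that the right hand side is at least $\int(\omega^{(0)})^\top M\omega^{(0)}\dd\nu$.

For $\omega$ as in the statement, first multiply by $\chi(x/s)$, where $\chi$ is smooth, compactly supported and equal to $1$ near $0$. The extra terms in $T^*\omega$ and $T_\alpha\omega_\beta-T_\beta\omega_\alpha$ have norm $O(1/s)$. Then mollify. The constant-coefficient parts of the operators commute with convolution, and $e^{\pm\Phi}$ and $\nabla\Phi$ are bounded on compact sets. So the inequality survives removing the mollification and then letting $s\to\infty$.
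\end{proof}

\begin{proof}[Proof of proposition \ref{prop:BL}]
First let $\nu$ be smooth as above. Let $\mathcal K$ be the space of $\Psi\in L^2(\nu;\HH)$ with $T_\alpha\Psi=0$ for all $\alpha$. Its orthogonal complement is the closure of the set of $T^*\omega$ with $\omega$ smooth and compactly supported.

Take such an $\omega$, and let $\tilde\omega$ be its orthogonal projection onto $\mathcal Z$. For every test function $\psi$ we have $(T_\alpha\psi)_\alpha\in\mathcal Z$, so $T^*\tilde\omega=T^*\omega$. Also $(T_\alpha(h\mathbf1))_\alpha=(\partial_\alpha h\,\mathbf1)_\alpha$ belongs to $\mathcal Z$. By (\ref{eq:grad}) and lemma \ref{lem:bochner},
\[
\langle h\mathbf1,T^*\omega\rangle_\nu=\int\langle\nabla h,\omega^{(0)}\rangle\dd\nu=\int\langle\nabla h,\tilde\omega^{(0)}\rangle\dd\nu\leq\nu(b^2)^{1/2}\,\|T^*\omega\|_\nu.
\]
Hence the projection $\Psi$ of $h\mathbf1$ onto $\mathcal K$ satisfies $\|h\mathbf1-\Psi\|_\nu^2\leq\nu(b^2)$.

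We now turn $\Psi$ into an estimator. The function $e^{-S_{Hx}}\Psi(x)$ has zero gradient, so $\Psi(x)=e^{S_{Hx}}\psi$ for some $\psi\in\HH$. Let $\Theta(x,\cdot)$ be a jointly measurable version of $\iota\Psi(x)$, and choose polynomials $g_\ell\to\psi$ in $\HH$. For each $x$,
\[
g_\ell(Hx+\cdot)=\iota e^{S_{Hx}}g_\ell\longrightarrow\iota\Psi(x)\quad\text{in }L^2(\mathrm{Law}(\xi)).
\]
Thus $g_\ell(HX+\xi)\to\Theta(X,\xi)$ in probability, so $\Theta(X,\xi)$ is almost surely a function of $HX+\xi$. As $\iota$ is a contraction,
\[
\E\Var(h(X)|HX+\xi)\leq\E[(h(X)-\Theta(X,\xi))^2]\leq\|h\mathbf1-\Psi\|_\nu^2\leq\nu(b^2).
\]

For general $X$, put $X_\epsilon=X+\sqrt\epsilon G$ with $G$ an independent standard Gaussian vector, and $c_\epsilon=1+\epsilon\|\Omega\|$. By Cauchy--Schwarz, $z^\top\Omega z\leq c_\epsilon(x^\top\Omega x+\|z-x\|^2/\epsilon)$. By lemma \ref{lem:lc} the smooth case therefore applies to $X_\epsilon$, with $\Omega/c_\epsilon$ and $\sqrt{c_\epsilon}\,b$ in place of $\Omega$ and $b$. Since $HX_\epsilon+\xi$ is $HX+\xi$ plus independent noise,
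\begin{align*}
[\E\Var(h(X)|HX+\xi)]^{1/2}&\leq[\E\Var(h(X)|HX_\epsilon+\xi)]^{1/2}\\
&\leq\big(c_\epsilon\E[b(X_\epsilon)^2]\big)^{1/2}+\big(\E[(h(X)-h(X_\epsilon))^2]\big)^{1/2}.
\end{align*}
Let $\epsilon\to0$.
\end{proof}

\subsection{Quantifying the effect of the noise}\label{sec:fisher}

Functions satisfying (\ref{eq:grad}) are supplied by the following form of the Cram\'er--Rao inequality.

\begin{lem}\label{lem:CR}
Let $M\succeq0$, and let $K$ be a Markov kernel from $\R^p$ to a measurable space such that $d_H(K(x,\cdot),K(x+v,\cdot))^2\leq v^\top Mv/4$ for all $x,v$. For bounded measurable $g$ put $h=Kg$ and $b=(K(g^2)-h^2)^{1/2}$. Then $h$ is bounded and Lipschitz, $b$ is bounded and continuous, and (\ref{eq:grad}) holds.
\end{lem}
\begin{proof}
By (\ref{eq:hell}), $Kg$ and $K(g^2)$ are Lipschitz. Taking $\varphi=g-h(x)$ in (\ref{eq:hell}), with $x'=x+tv$ and $t>0$,
\[
|h(x')-h(x)|\leq\frac t2(v^\top Mv)^{1/2}\left[b(x)+\big(b(x')^2+(h(x')-h(x))^2\big)^{1/2}\right].
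\]
Divide by $t$ and let $t\to0$ at a point where $h$ is differentiable.
\end{proof}

We record two facts about (\ref{eq:model}). First, $Y_{1:k}$ is a linear function of $(X_0,U_{1:k},V_{1:k})$, and its kernel consists of the vectors
\begin{equation}
d=\big(v,\;u,\;(-Cx_j)_{j\leq k}\big),\label{eq:kernel}
\end{equation}
with $x_j$ as in the definition of $c_k(v,u)$. The kernel of $(Y_{1:k},X_k)$ consists of those with $x_k=0$. By independence and assumption \ref{a:fisher}, the Fisher information of $(U_{1:k},V_{1:k})$ in the direction $(u,(-Cx_j)_j)$ is at most $\kappa c_k(v,u)$.

Second, $Y_{1:k}=H_kX_0+\xi$, where $H_k$ stacks $CA,\ldots,CA^k$ and $\xi=\mathsf GU_{1:k}+V_{1:k}$ for some matrix $\mathsf G$. Poincar\'e inequalities tensorize, so $\xi$ has Poincar\'e matrix $\Gamma=\mathsf G(I\otimes Q)\mathsf G^\top+I\otimes R$. Minimizing over $u$ in the definition of $O_k$ gives
\begin{equation}
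O_k(v)=v^\top H_k^\top\Gamma^{-1}H_kv.\label{eq:O}
\end{equation}

\begin{prop}\label{prop:loss}
Let assumptions \ref{a:lc} and \ref{a:fisher} hold. If $1\leq j\leq k$ and $J_j\leq rO_k$, then $D_{0,k}\leq(1+\kappa r)L_j$ for all $\nu\in\PP_0$ and $f\in L^2(\nu)$. When $j=1$, assumption \ref{a:fisher} is needed only for $U_1$.
\end{prop}
\begin{proof}
By density we may take $f$ bounded. Let $K(x,\cdot)$ be the law of $(Y_{1:j},X_j)$ given $X_0=x$, and let $q$ be the density of $(U_{1:j},V_{1:j})$. Given $v$, let $u$ attain $J_j(v)$ and put $d'=(u,(-Cx_i)_{i\leq j})$. By (\ref{eq:kernel}), $K(x,\cdot)$ and $K(x+v,\cdot)$ are the images of $q$ and $q(\cdot+d')$ under one and the same map. Therefore
\[
d_H(K(x,\cdot),K(x+v,\cdot))^2\leq\int(\partial_{d'}\sqrt q)^2\leq\frac\kappa4J_j(v)\leq\frac{\kappa r}4O_k(v).
\]
When $j=1$ we have $x_1=0$, so only $U_1$ is shifted.

Write $F_j=g(Y_{1:j},X_j)$ with $g$ bounded, and let $h,b$ be as in lemma \ref{lem:CR}. Conditioning on $X_0$ gives
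\[
L_j=\nu((f-h)^2)+\nu(b^2).
\]
By lemma \ref{lem:CR}, (\ref{eq:O}) and proposition \ref{prop:BL} with $\Omega=0$, we have $\E\Var(h(X_0)|Y_{1:k})\leq\kappa r\,\nu(b^2)$. Hence
\[
D_{0,k}^{1/2}\leq\nu((f-h)^2)^{1/2}+\big(\kappa r\,\nu(b^2)\big)^{1/2}\leq\big((1+\kappa r)L_j\big)^{1/2}.\qedhere
\]
\end{proof}

The next lemma combines linear estimation with the van Trees inequality.

\begin{lem}\label{lem:linear}
Let assumptions \ref{a:lc} and \ref{a:fisher} hold. Let $\Lambda$ be a positive definite quadratic form on a subspace $E\subseteq\R^p$, let $\nu$ have density proportional to $e^{-\Lambda/2}$ on $E$, and let $f=\langle a,\cdot\rangle$. For a function $\mathsf Q:\R^p\to[0,\infty]$ write $[\mathsf Q]_a\coloneqq\sup_{v\in E}\{2\langle a,v\rangle-\Lambda(v)-\mathsf Q(v)\}$. Then
\[
[\kappa O_k]_a\leq D_{0,k}\leq[O_k]_a,\qquad[\kappa J_k]_a\leq L_k\leq[J_k]_a.
\]
The upper bounds do not use assumption \ref{a:fisher}, and the lower bound on $L_1$ uses it only for $U_1$.
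\end{lem}
\begin{proof}
Let $Z$ be $Y_{1:k}$ or $(Y_{1:k},X_k)$, so that the quantity to be bounded is $\E\Var(f(X_0)|Z)$. It is at most the error of the best affine estimator, which can only increase when the noise covariances are raised to $Q$ and $R$. It is thus at most the conditional variance in the Gaussian model. That variance is the supremum of $2\langle a,v\rangle-\Lambda(v)-c_k(v,u)$ over the vectors (\ref{eq:kernel}) in the kernel of $Z$ with $v\in E$.

For such a vector $d$, let $s=-\partial_d\log q$, where $q$ is now the joint density of $(X_0,U_{1:k},V_{1:k})$. Integration by parts gives $\E[s|Z]=0$ and $\E[f(X_0)s]=\langle a,v\rangle$, while $\E[s^2]\leq\Lambda(v)+\kappa c_k(v,u)$. Expanding $\E[(f(X_0)-\E[f(X_0)|Z]-s)^2]\geq0$ gives the lower bounds.
\end{proof}

\begin{prop}\label{prop:lower}
Under assumptions \ref{a:lc} and \ref{a:fisher}, $r_k\leq\kappa/(1-\eta_k)$.
\end{prop}
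\begin{proof}
Suppose $\eta_k<1$, and take $E=\R^p$ and $\Lambda(v)=t\|v\|^2$ in lemma \ref{lem:linear}. Since $L_k\geq(1-\eta_k)D_{0,k}$, we get $[J_k]_a\geq(1-\eta_k)[\kappa O_k]_a$ for every $a$. Legendre transformation in $a$ gives $\Lambda+J_k\leq(\Lambda+\kappa O_k)/(1-\eta_k)$. Let $t\to0$.
\end{proof}

\subsection{Discussion of theorem \ref{thm:main}}

\subsubsection{Dimension-free nature of the comparison}

A log-concave law on the line has Poincar\'e constant at most $12$ times its variance \cite{Bo}. For noise with independent coordinates we may therefore take $Q=12\Cov U_1$ and $R=12\Cov V_1$. By the recently proved KLS theorem, $c\Cov\xi$ is a Poincar\'e matrix for every log-concave density, with $c$ universal. See \cite{BKL}, which builds on work of Song and Zhang, and \cite[Thm.~1.1]{BK}, where $c=25$.

Multiplying $Q$ and $R$ by a common factor leaves $r_k$ unchanged. With these choices $\tK$ is thus the memory of the ordinary Kalman filter built from the true noise covariances. The constant $\kappa$ is $c$ times the largest eigenvalue of the Fisher information of the whitened noise. Neither quantity involves a trace or a determinant.

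\subsubsection{The relationship with observability and controllability}

We have $r_k<\infty$ exactly when every state can be steered to $0$ in $k$ steps and $\ker H_k\subseteq\ker A^k$. This holds for $k=p$ if $(A,B)$ is controllable and $(A,C)$ is observable. By theorem \ref{thm:main}, finiteness of some $r_k$ is necessary and sufficient for $\eta_k\to0$, and for $\tK<\infty$. Detectability is treated in corollary \ref{cor:detect}.

\subsubsection{Averaging over the observations is necessary}

Let $p=1$ and $A=B=C=1$, with $U_1\sim\mathcal N(0,1)$ and $V_1$ standard Laplace. As $y_1,\ldots,y_k\to+\infty$, the normalized likelihood increases to $\exp(x_1+\cdots+x_k)$. The filter started from $x$ then converges, together with its mean, to $\mathcal N(x+k(k+1)/2,k)$. So the supremum over observation sequences of $W_1(\pi_k^x,\pi_k^{x'})$ is at least $|x-x'|$ for every $k$. No contraction uniform in the observations, of the kind proved in \cite{W}, is possible under our assumptions.

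\subsubsection{Examples}

\subsubsection*{Laplace noise}

The density $e^{-|v|/s}/(2s)$ has Poincar\'e constant $4s^2$ \cite{BoL} and Fisher information $s^{-2}$. So $\kappa=4$ whenever both noises have independent Laplace coordinates. Suppose the scales are $\sigma$ for $U_1$ and $s$ for $V_1$, and $A,B,C$ are arbitrary orthogonal matrices. The signal is then nonergodic, and in general the filter has no product or spatial structure. Solving the two control problems gives
\[
r_k=1+\frac{\cosh^2(\vartheta/2)}{\sinh^2(k\vartheta)},\qquad2\sinh(\vartheta/2)=\frac\sigma s.
\]
Hence $\tau$ is comparable to $1+s/\sigma$, with universal constants, in every dimension.

\subsubsection*{Bounded observation noise}

If $V_1$ is uniform on a convex body, its Fisher information is infinite. Suppose that $U_1$ satisfies assumption \ref{a:fisher}, $B$ is invertible and $(A,C)$ is observable. Then $J_1\leq rO_\ell$ for some $\ell\leq p$ and finite $r$. Proposition \ref{prop:loss} with $j=1$ and lemma \ref{lem:decomp} give, by induction,
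\[
\eta_k\leq\left(\frac{\kappa r}{1+\kappa r}\right)^{k-\ell+1},\qquad k\geq\ell.
\]

\section{Arbitrary initial laws and the diffuse filter}

The bound (\ref{eq:tv}) requires absolute continuity, and its prefactor is typically exponential in $p$. Both defects are removed by comparison with a filter which uses no initial law.

Suppose $1\leq j\leq k$ and $J_j\leq rO_k$. If $H_kv=0$ then $J_j(v)=0$, so $A^kv=0$. Let $\Pi$ be the orthogonal projection onto $E\coloneqq(\ker H_k)^\perp$, let $H_k^+$ be the pseudo-inverse of $H_k$, and put
\[
\hat x\coloneqq H_k^+Y_{1:k},\qquad e\coloneqq\hat x-\Pi X_0,\qquad N\coloneqq Y_{1:k}-H_k\hat x,\qquad Z\coloneqq X_k-A^k\hat x.
\]
Then $(e,N,Z)$ is a function of the noise alone, and $(N,\hat x)$ generates the same $\sigma$-algebra as $Y_{1:k}$. The \emph{diffuse filter} $\pi_k^*=\pi_k^*(Y_{1:k})$ is the conditional law of $Z$ given $N$, translated by $A^k\hat x$. It is what Bayes' formula produces from the flat prior on $E$.

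\begin{thm}\label{thm:uniform}
Let assumptions \ref{a:lc} and \ref{a:fisher} hold, and suppose $1\leq j\leq k$ and $J_j\leq rO_k$ with $r\geq1$. Then for every probability measure $\mu$ on $\R^p$ and every $n\geq0$,
\[
\E^\mu\KL\big(\pi_{n+k}^\mu\,\big|\,\pi_k^*(Y_{n+1:n+k})\big)\leq\frac p2\log(\kappa r)\,\eta_{k-j}.
\]
When $j=1$, assumption \ref{a:fisher} is needed here only for $U_1$. Under both assumptions, for $k\geq\tK$ the left hand side is at most
\begin{equation}
\Delta_k\coloneqq\frac p2\log(2\kappa)\exp\left[-\frac{\lfloor k/\tK\rfloor-1}{3\kappa}\right].\label{eq:Delta}
\end{equation}
\end{thm}
\begin{proof}
Conditioning on $Y_{1:n}$ reduces the claim to $n=0$, with initial law $\pi_n^\mu$. The measure $\pi_k^\mu$ is the conditional law of $Z$ given $(N,\hat x)$, translated by $A^k\hat x$. Since $X_0$ is independent of the noise,
\[
\E^\mu\KL(\pi_k^\mu|\pi_k^*)=I(Z;\hat x|N)\leq I(Z;e|N),
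\]
and the right hand side does not depend on $\mu$.

Give $E$ the Euclidean structure with squared norm $O_k$. Let $f_1,\ldots,f_{\dim E}$ be orthonormal coordinates on $E$, let $G$ be an independent standard Gaussian vector in $E$, and put $e_t=e+G/\sqrt t$. The I-MMSE formula \cite{GSV} states that for any square-integrable $e$,
\[
I(e;e_s)=\frac12\int_0^s\sum_i\E\Var(f_i(e)|e_t)\,\dd t.
\]
By the chain rule, $I(Z;e_s|N)=I(e;e_s|N)-I(e;e_s|N,Z)$. Apply the formula conditionally to each term and let $s\to\infty$. Lower semicontinuity of relative entropy gives
\begin{equation}
I(Z;e|N)\leq\frac12\sum_i\int_0^\infty\big[\E\Var(f_i(e)|N,e_t)-\E\Var(f_i(e)|N,Z,e_t)\big]\dd t.\label{eq:immse}
\end{equation}

Now regard $G/\sqrt t$ as the initial state $X_0$. Then $e_t=\hat x$ and $e=\hat x-X_0$, while $(N,Z,e_t)$ carries the same information as $(Y_{1:k},X_k)$. The integrand in (\ref{eq:immse}) is therefore $D_{0,k}-L_k=D_{k,k}$, for the function $f_i$ and this Gaussian initial law. By lemma \ref{lem:decomp}, and lemma \ref{lem:linear} with $\Lambda=tO_k$,
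\[
D_{k,k}\leq\eta_{k-j}(D_{0,k}-L_j)\leq\eta_{k-j}\left(\frac1{t+1}-\frac1{t+\kappa r}\right).
\]
The bracket integrates to $\log(\kappa r)$, which proves the first bound. For (\ref{eq:Delta}), take $j=\tK$ and $r=2$, note that $O_k$ increases with $k$, and use (\ref{eq:main2}).
\end{proof}

Linear growth in $p$ is unavoidable, because relative entropy is additive over independent copies of a model. By (\ref{eq:Delta}), the filter is determined to relative entropy $\epsilon$ by a window of
\[
O\big(\kappa\,\tK\log(2+p\kappa/\epsilon)\big)
\]
observations, at all times and for all initial laws.

\begin{cor}
Let assumptions \ref{a:lc} and \ref{a:fisher} hold, with strictly positive noise densities and $\tK<\infty$. Then for any $\mu,\mu'$, almost surely under any true initial law,
\[
\limsup_{k\to\infty}\frac1k\log\|\pi_k^\mu-\pi_k^{\mu'}\|_\TV\leq-\frac1{6\kappa\,\tK}.
\]
\end{cor}
\begin{proof}
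Pinsker's inequality, (\ref{eq:Delta}) and the Borel--Cantelli lemma give this rate for $\|\pi_k^\mu-\pi_k^*\|_\TV$ when $X_0\sim\mu$, and likewise for $\mu'$. With $j=\tK$, the measures $K(x,\cdot)$ in the proof of proposition \ref{prop:loss} are mutually equivalent, since translates of $q$ are. So the null sets of the observation sequence do not depend on the initial law, and the triangle inequality applies.
\end{proof}

Let $\mathcal U=\bigcap_{j\geq0}\ker CA^j$ be the unobservable subspace, and let $\theta_\ell$ be the operator norm of $A^\ell$ restricted to $\mathcal U$. The pair $(A,C)$ is \emph{detectable} if $\theta_\ell\to0$, in which case the convergence is geometric. Let $P$ be the orthogonal projection onto $\mathcal U^\perp$. Then $(PX_k,Y_k)$ is an observable model of the form (\ref{eq:model}), and we mark its constants with a bar.

\begin{cor}\label{cor:detect}
Let assumptions \ref{a:lc} and \ref{a:fisher} hold and let $(A,B)$ be controllable. Then $\E^\mu W_1(\pi_k^{X_0},\pi_k^\mu)\to0$ for every $\mu$ with finite second moment if and only if $(A,C)$ is detectable. In that case $s^2\coloneqq\sup_k\E^\mu\|X_k-\E^\mu[X_k|Y_{1:k}]\|^2$ and $\bar\tau_{\mathrm{Kal}}$ are finite, and
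\[
\E^\mu W_1(\pi_k^{X_0},\pi_k^\mu)\leq2s\left[\theta_{k-j}+(1+\theta_{k-j})\bar\Delta_j^{1/2}\right],\qquad\bar\tau_{\mathrm{Kal}}\leq j\leq k.
\]
\end{cor}
\begin{proof}
Suppose $v\in\mathcal U$ and $A^kv\not\to0$. For $\mu=(\delta_0+\delta_v)/2$, the means of $\pi_k^{X_0}$ and $\pi_k^\mu$ differ by $\pm A^kv/2$. This proves necessity.

Under detectability a linear observer has bounded mean square error, so $s<\infty$. The projected model is controllable and observable, so $\bar\tau_{\mathrm{Kal}}<\infty$. Since a mixture minimizes average relative entropy, theorem \ref{thm:uniform} gives
\[
I(X_0;PX_j|Y_{1:j})\leq\E^\mu\KL(\bar\pi_j^{PX_0}|\bar\pi_j^*)\leq\bar\Delta_j.
\]
Put $\tilde X=X_k-A^{k-j}(I-P)(X_j-\E^\mu[X_j|Y_{1:j}])$, which is within $\theta_{k-j}s$ of $X_k$ in $L^2$. The pair $(\tilde X,Y_{j+1:k})$ is a function of $PX_j$, $Y_{1:j}$ and the noise after time $j$. Hence $I(X_0;\tilde X|Y_{1:k})\leq\bar\Delta_j$.

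For any point $m$ we have $W_1(\lambda,\lambda')\leq\int\|z-m\|\,|\lambda-\lambda'|(\dd z)$. Take $m=\E^\mu[X_k|Y_{1:k}]$ and use (\ref{eq:hell}). The conditional laws of $\tilde X$ given $(X_0,Y_{1:k})$ and given $Y_{1:k}$ are then at expected distance at most $2(1+\theta_{k-j})s\bar\Delta_j^{1/2}$. Replacing $\tilde X$ by $X_k$ in both costs at most $2\theta_{k-j}s$.
\end{proof}

\section{Gaussian signals and general log-concave likelihoods}

Now let $B=I$ and let $U_1$ be Gaussian with covariance $Q\succ0$. This includes the sampled diffusions of \cite{W} with nonzero diffusion coefficient. We keep assumption \ref{a:lc} and drop assumption \ref{a:fisher}. Besides $Y_k$, the filter may receive further conditionally independent observations $Y_k'$ with arbitrary log-concave likelihoods $x\mapsto g_k(x,y')$, such as counts or binary responses. The case $C=0$ is allowed.

Call $\Omega\succeq0$ \emph{admissible} if
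\[
z^\top\Omega z\leq x^\top\Omega x+(z-Ax)^\top Q^{-1}(z-Ax),\qquad\forall x,z.
\]
The matrix $\Omega=0$ is always admissible, and so is the inverse stationary covariance when $A$ is stable. Let $\eta_k^\Omega$ be the least constant in (\ref{eq:eta}), with $(Y,Y')$ in place of $Y$, which is valid for all $\nu\in\PP_\Omega$ and all such likelihoods. Define
\[
M_0\coloneqq C^\top R^{-1}C,\qquad M_j\coloneqq M_0+A^\top M_{j-1}(I+QM_{j-1})^{-1}A.
\]
By dynamic programming, $v^\top M_jv=v^\top M_0v+O_j(v)$.

\begin{thm}\label{thm:gauss}
In this setting, for every admissible $\Omega$,
\[
\eta_k^\Omega\leq\prod_{j=0}^{k-1}\rho_j,\qquad\rho_j\coloneqq\lambda_{\max}\big((Q^{-1}+M_j)^{-1}(Q^{-1}-\Omega)\big).
\]
The sequence $\rho_j$ is nonincreasing. If $(A,C)$ is detectable, then $\rho_{p-1}<1$ for some admissible $\Omega$.
\end{thm}
\begin{proof}
By lemma \ref{lem:lc}, prediction preserves $\PP_\Omega$, and reweighting by a log-concave likelihood clearly does too. So lemma \ref{lem:decomp} holds for $\eta^\Omega$. It suffices to show $D_{1,k}\leq\rho D_{0,k}$, where $\rho=\rho_{k-1}$, and we may assume $\rho<1$ and $f$ bounded.

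Let $K(z,\cdot)$ be the law of $X_0$ given $X_1=z$, and let $q$ be the density of $X_1$. Since $q(z)e^{z^\top\Omega z/2}$ is log-concave,
\begin{equation}
\int\sqrt{K(z-v,\dd x)K(z+v,\dd x)}=\frac{e^{-v^\top Q^{-1}v/2}\,q(z)}{\sqrt{q(z-v)q(z+v)}}\geq e^{-v^\top(Q^{-1}-\Omega)v/2}.\label{eq:affinity}
\end{equation}
Thus lemma \ref{lem:CR} applies to $K$ and $f$, with matrix $Q^{-1}-\Omega$. We have $F_1=h(X_1)$ and $L_1=\E[b(X_1)^2]$. By the definition of $\rho$,
\[
Q^{-1}-\Omega\preceq\frac\rho{1-\rho}(\Omega+M_{k-1}).
\]
As in (\ref{eq:O}), $Y_{1:k}=HX_1+\xi$ with $H^\top\Gamma^{-1}H=M_{k-1}$. Discarding $Y'_{1:k}$ can only increase an expected conditional variance, so proposition \ref{prop:BL} gives $D_{1,k}\leq\rho L_1/(1-\rho)$. As $L_1=D_{0,k}-D_{1,k}$, this is the required bound.

Monotonicity of $\rho_j$ follows from that of $O_j$. For the last claim, let $\Pi_s$ be the spectral projection of $A$ for the eigenvalues of modulus less than $1$, and put $|x|_*^2=\sum_{i\geq0}\|A^i\Pi_sx\|^2$. There are $\theta<1$ and $c<\infty$ with $|Ax|_*\leq\theta|x|_*$ and $|w|_*^2\leq c\,w^\top Q^{-1}w$. By Cauchy--Schwarz,
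\[
\epsilon|Ax+w|_*^2\leq(\theta^2+\epsilon c)\big(\epsilon|x|_*^2+w^\top Q^{-1}w\big).
\]
So the matrix $\Omega$ of $\epsilon|\cdot|_*^2$ is admissible for small $\epsilon>0$. Under detectability it is positive definite on $\ker M_{p-1}=\mathcal U$. Hence $\Omega+M_{p-1}\succ0$, which means $\rho_{p-1}<1$.
\end{proof}

For filters initialized at points, as in \cite{W}, apply (\ref{eq:tv}) from time $1$ to the likelihood ratio of $X_1$. This gives
\[
\E^{\delta_x}\|\pi_k^x-\pi_k^{x'}\|_\TV\leq\left(e^{\|Q^{-1/2}A(x-x')\|^2}-1\right)^{1/2}\prod_{j=0}^{k-2}\rho_j^{1/2}.
\]

\subsection*{Example: nonstationary stochastic volatility}

Suppose we observe the returns $\exp(X_k^{(i)}/2)\varepsilon_k^{(i)}$, $i=1,\ldots,p$, with $\varepsilon_k^{(i)}$ independent standard Gaussian. The likelihood is not strongly log-concave, and \cite{W} obtains contraction only for a dissipative drift.

The signs of the returns carry no information, and the logarithms of their squares are $X_k+V_k$. The coordinates of $V_k$ are independent, with log-concave density proportional to $\exp(v/2-e^v/2)$ and variance $\pi^2/2$. So we may take $R=6\pi^2I$. Put $\lambda=\lambda_{\min}(Q)/(6\pi^2)$. Theorem \ref{thm:gauss} with $\Omega=0$ gives $\eta_k\leq(1+\lambda)^{-k}$. The matrices of $J_1$ and $O_1$ are $A^\top Q^{-1}A$ and $A^\top(Q+R)^{-1}A$, so theorem \ref{thm:uniform} applies with $j=1$, $\kappa=1$ and $r=1+1/\lambda$:
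\[
\sup_\mu\E^\mu\KL(\pi_k^\mu|\pi_k^*)\leq\frac p2\log(1+1/\lambda)\,(1+\lambda)^{-(k-1)}.
\]
This holds for every matrix $A$, including random-walk and explosive volatilities.

\subsection*{Example: massless random fields}

Because the argument is dimension-free, it can be run in space, with spheres of growing size in place of successive states. Let $X$ be indexed by a finite graph and have density $e^{-\Phi}$, where $\Phi\in C^2$ is a sum of vertex and edge terms and $0\preceq\nabla^2\Phi\preceq\lambda I$. No mixing of $X$ is assumed, so massless gradient fields are included. Observe $Y_i=X_i+V_i$ at each vertex, where the $V_i$ are independent of each other and of $X$, with log-concave densities and Poincar\'e constants at most $\gamma$. If $f$ and $f'$ are bounded and depend on sets of vertices at distance $k$, then
\begin{equation}
\E\big|\Cov(f(X),f'(X)|Y)\big|\leq\left(\frac{\lambda\gamma}{1+\lambda\gamma}\right)^{k/2}\big[\Var f(X)\Var f'(X)\big]^{1/2}.\label{eq:field}
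\end{equation}

To prove this, measure distance from the set on which $f$ depends. Let $G_j$ be the set of vertices at distance at least $j$, and put $F_j=\E[f(X)|Y,X_{G_j}]$ and $D_j=\E\Var(F_j|Y)$. By the Markov property, $F_j$ depends only on the field at distance $j$ and the observations at smaller distances.

Condition on the observations outside $G_{j+1}$. Let $K(z,\cdot)$ be the conditional law of the field outside $G_{j+1}$ given $X_{G_{j+1}}=z$, so that $F_{j+1}=KF_j(X_{G_{j+1}})$. The conditional density of $X_{G_{j+1}}$ is log-concave, and
\[
\Phi(x,z+v)+\Phi(x,z-v)\leq2\Phi(x,z)+\lambda\|v\|^2.
\]
So the left hand side of (\ref{eq:affinity}) is now at least $e^{-\lambda\|v\|^2/2}$. Lemma \ref{lem:CR} and proposition \ref{prop:BL}, applied to the observations in $G_{j+1}$, give
\[
D_{j+1}\leq\lambda\gamma\,\E[(F_j-F_{j+1})^2]=\lambda\gamma(D_j-D_{j+1}).
\]
Since $\Cov(f(X),f'(X)|Y)=\Cov(F_k,f'(X)|Y)$, the bound (\ref{eq:field}) follows by Cauchy--Schwarz. Conditional correlations therefore decay exponentially at every noise level, uniformly in the graph, in contrast with the examples of \cite{RvH}.

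\end{document}
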